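# Local minima of discontinuous piecewise linear programs with few constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of computing an exact local minimum of a separable, lower semicontinuous, piecewise linear function, subject to bounds and to $d$ separable, continuous, piecewise linear equations. Suppose that the slopes of the constraints satisfy the Haar condition, with determinant ratio $\kappa$. We give an algorithm that, from any feasible point, finds a local minimum of no greater value. For each fixed $d$, its running time is polynomial in $\kappa$ and in the input length. It needs no assumption on convexity, on the size of the jumps, or on degeneracy of the vertices. For one constraint the Haar condition can be dropped and the time is polynomial, although global minimization is NP-hard.

The dependence on $\kappa$ cannot in general be made logarithmic, unless every problem in PLS can be solved in polynomial time. With at most 84 linear constraints, finding any local minimum is PLS-complete, even for continuous, concave, non-degenerate instances satisfying the Haar condition. This class also contains instances with a starting point from which every feasible polygonal descent path to a local minimum has exponentially many segments.

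**Key words:** Discontinuous optimization, separable programming, piecewise-linear programming, local minimum, Haar condition, polynomial algorithm, PLS-completeness.

## 1 Introduction

This paper concerns the separable program

$$
\begin{array}{rl}
\min & F(x)\equiv\sum_{i=1}^n f_i(x_i)\\
\text{subject to} & \sum_{i=1}^n g_i(x_i)=b,\qquad l\le x\le u,
\end{array}\tag{1}
$$

where each $f_i:[l_i,u_i]\to\mathbb R$ is piecewise linear and lower semicontinuous, and each $g_i:[l_i,u_i]\to\mathbb R^d$ is piecewise linear and continuous. The number $d$ of constraints is fixed. We seek a local minimum, preferably one that is no worse than a given feasible point.

The instance

$$\min \sum_i \min(x_i,\,u_i-x_i)\quad\text{subject to}\quad \sum_i x_i=b,\quad 0\le x\le u$$

shows why one settles for a local minimum. Its optimal value is zero exactly when some of the $u_i$ add up to $b$. Global minimization is therefore NP-hard already for $d=1$.

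Conn and Mongeau [3] gave an active-set method for discontinuous piecewise linear optimization, going beyond Fourer's simplex method for the convex separable case [6]. They proved finite convergence under non-degeneracy and related hypotheses, with no polynomial bound on the number of iterations. Both of their applications, a fixed-charge problem and the allocation of water among generating units, have the form (1) with few constraints. Their decomposition theorem also explains why this form is natural. A continuous piecewise linear function whose active ridges are everywhere independent becomes separable when its ridge forms are taken as variables, and the constraints are then the linear relations among these forms.

For one linear constraint, Moré and Vavasis [14] find a local minimum of a separable strictly concave function in polynomial time, and Vavasis [17] treats separable indefinite quadratics. Without a bound on the coupling between variables, the known results are negative. Finding a local minimum of a quadratic program is NP-hard [1], and finding a Kuhn-Tucker point is CLS-complete [5], even with two negative eigenvalues [18]. Finding a second-order stationary point is PLS-hard in the plane when the objective is given by a program [11]. We are not aware of an earlier polynomial bound for (1) with a discontinuous objective, or of a PLS-hardness result for it with $d$ fixed.

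We show that, under the Haar condition, the cost of local minimization is governed by the conditioning of the constraints. Theorem 1 gives an algorithm with running time $(m\kappa)^{O(d^2)}$ times a polynomial in the input length, where $m$ is the number of breakpoints and $\kappa$ is a ratio of determinants. Theorem 2 shows that the problem is PLS-complete when $\kappa$ may be exponentially large. Theorem 3 gives an unconditional exponential lower bound for feasible descent methods on such instances.

The algorithm combines three known ideas: working on geometrically decreasing scales [7], dynamic programming on rounded data [9], and confining a local search by optimizing over a separator [13]. Beier and Vöcking [2] use perturbation of the data to obtain global optima of related discrete problems. Here the data are not perturbed, and global optimization stays hard. The lower bounds use hierarchical weights, as in Krentel [12], and a planar function assembled from four families of local patches, as in [5]. Their main new ingredient is a device that stores arbitrarily many bits using two coupling terms.

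Section 2 fixes the terminology, and Section 3 presents the algorithm. Section 4 constructs the hard instances, Section 5 removes their degeneracy, and Section 6 derives the lower bounds. Section 7 lists what remains open.

## 2 Terminology

All data are rational, $L$ is the input length, and $\|\cdot\|$ is the maximum norm.

Each variable has a finite list of *breakpoints*, including its bounds $l_i<u_i$. The open intervals between consecutive breakpoints are its *pieces*, and $f_i$ and $g_i$ are affine on each piece. Let $m$ be the total number of breakpoints.

A *cell* is a product in which each factor is a piece or a breakpoint. On a cell, $F$ agrees with an affine function $\hat F$. By lower semicontinuity, $F\le\hat F$ on the closure of the cell. The feasible points of this closure form a polytope, whose vertices we call *vertices* of the problem. They have length polynomial in $L$ [16].

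**Definition 1** *Let $a_e\in\mathbb R^d$ be the slope of $g_i$ on a piece $e$ of variable $i$. The* Haar condition *holds if $n>d$ and the slopes of any $d$ pieces of distinct variables are linearly independent. The matrix $B$ of such slopes is a* basis. *The* determinant ratio *is*

$$\kappa=\left\lceil \max_{e_1,\dots,e_d}|\det(a_{e_1},\dots,a_{e_d})|\Big/\min_B|\det B|\right\rceil .$$

For linear constraints $Ax=b$, the Haar condition says that every $d\times d$ minor of $A$ is non-zero. It involves neither $F$ nor $b$. By Cramer's rule,

$$\|B^{-1}(g_j(t)-g_j(t'))\|\le\kappa|t-t'|\tag{2}$$

for every basis $B$ and every variable $j$.

A variable is *$\rho$-loose* if its value is at distance at least $\rho$ from all its breakpoints. A feasible point is *$\rho$-regular* if at least $d$ of its variables are $\rho$-loose. An instance with linear constraints is *non-degenerate* if, at every feasible point, the columns of the variables that are not at breakpoints span $\mathbb R^d$. Equivalently, the constraints and the active ridges have independent gradients, as assumed in [3].

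PLS is the class of local search problems of [10]. We use the PLS-completeness of ITER [15, 4]. Its input is a circuit for a map $\operatorname{succ}$ on $\{0,\dots,2^k-1\}$ with $\operatorname{succ}(v)\ge v$ and $\operatorname{succ}(0)>0$. One must find $v$ such that $\operatorname{succ}(v)>v$ and $\operatorname{succ}(v)$ is a fixed point.

## 3 The Well-Conditioned Case

Throughout this section the Haar condition holds. The algorithm rests on two facts. One cannot move far inside a cell without passing through a regular point. And the regular points of a box, unlike its vertices, can be searched efficiently.

### 3.1 Regular Points

**Lemma 1** *Let $x$ and $x'$ be feasible.*

*(a) Let $S$ be a set of at most $d$ variables, each of which lies in the same closed piece at $x$ and at $x'$. If every other variable changes by at most $\rho$, then $\|x-x'\|\le n\kappa\rho$.*

*(b) If $x\ne x'$ lie in the closure of one cell, then their midpoint is $\|x-x'\|/(2n\kappa)$-regular.*

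**Proof:** For (a), complete the slopes of the pieces of $S$ to a basis $B$. Apply $B^{-1}$ to $\sum_i(g_i(x_i')-g_i(x_i))=0$ and use (2).

For (b), let $S$ consist of the $d$ variables that change most, and let $\rho$ be the smallest change among them. By (a), $\rho\ge\|x-x'\|/(n\kappa)$. At the midpoint, the variables of $S$ are $\rho/2$-loose. $\square$

**Lemma 2 (Search)** *Let $X$ be a box with sides at most $R$, and let $0<\rho\le R$. In time $(m\kappa R/\rho)^{O(d)}$ times a polynomial in the length of the data, one can list feasible points within distance $\rho$ of $X$ with the following property. For every $\rho$-regular $y\in X$, some listed point has value at most $F(y)$. The lengths of the listed points are polynomial in $L$ and in the length of $\rho$.*

**Proof:** Put $h=\rho/(4n\kappa)$. The *grid* of variable $j$ consists of its breakpoints and the multiples of $h$ in $[l_j,u_j]$, restricted to those within $h$ of the $j$th side of $X$.

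We treat each of the at most $m^d$ bases $B$ in turn. Let $I$ be its set of variables. Choose $\lambda$ so that $f_i-\lambda^Tg_i$ is constant on the piece that $B$ uses, for each $i\in I$. While the variables of $I$ stay in these pieces, the constraints determine them from $\sum_{j\notin I}B^{-1}g_j(x_j)$, and

$$F(x)=\text{constant}+\sum_{j\notin I}\bigl(f_j(x_j)-\lambda^Tg_j(x_j)\bigr).\tag{3}$$

Round each vector $B^{-1}g_j(t)$, for $t$ in the grid of $j$, to the nearest point of $\frac{\rho}{4n}\mathbb Z^d$. By (2), the partial sums of rounded vectors take at most $O(n^2\kappa R/\rho)^d$ values at each stage. For each value of the full sum, dynamic programming finds a choice of grid points minimizing the exact sum (3). Solve for the variables of $I$. List the resulting point if they lie in the pieces of $B$ and within $\rho$ of $X$.

Now let $y\in X$ be $\rho$-regular, and let $B$ be the basis given by $d$ of its $\rho$-loose variables. Move each other variable that is not on its grid to an adjacent grid point, without increasing its term in (3). This is possible because the term is affine between adjacent grid points and lower semicontinuous. The variables of $I$ then change by at most $n\kappa h=\rho/4$.

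The dynamic program returns a choice with the same rounded sum and no greater cost. Passing to that choice changes the variables of $I$ by at most a further $\rho/4$. They remain in their pieces, so the point is listed, and its value is at most $F(y)$. $\square$

### 3.2 The Algorithm

Put $\Lambda=400mn\kappa$, and define

$$r_t=\Lambda^{-t}\max_i(u_i-l_i),\qquad w_t=\frac{r_t}{8m},\qquad \rho_t=r_{t+d+1}.$$

Let $\eta=2^{-\operatorname{poly}(L)}$ be a lower bound on the distance between distinct vertices.

**Scaling Algorithm**

**Step 1:** Let $x^0$ be the given feasible point. Set $t\leftarrow0$. No variable is marked.

**Step 2:** (Box) Construct a box $X^t$ around $x^t$ as follows.

- For a marked variable $i$, take the interval $x_i^t\pm4n\kappa r_t$.
- For an unmarked variable $i$, the right end is $u_i$ if $u_i\le x_i^t+2r_t$. Otherwise it is a $4w_t$-loose point of $[x_i^t+r_t,\,x_i^t+2r_t]$, called a *wall*. The left end is chosen symmetrically.

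**Step 3:** (Search) Apply Lemma 2 to $X^t$ with $\rho=\rho_t$. If the best listed point is strictly better than $x^t$, call it $x^{t+1}$. Otherwise set $x^{t+1}=x^t$.

**Step 4:** (Mark) If some unmarked variable of $x^{t+1}$ is within $w_t$ of one of its walls, mark one such variable. Otherwise call iteration $t$ *clean*.

**Step 5:** Unless iteration $t$ is clean and $r_t\le\eta$, set $t\leftarrow t+1$ and go to step 2.

**Step 6:** (Finish) Let $x=x^{t+1}$. Find a vertex $v$ minimizing $\hat F$ over the feasible points in the closure of the cell of $x$. If $\|v-x\|<w_t/2$, return $v$. Otherwise return the point of $[x,v]$ at distance $w_t/4$ from $x$.

Remarks:

- A wall always exists. The breakpoints cut an interval of length $r_t$ into at most $m$ parts, and the midpoint of the longest part is $4w_t$-loose.
- Step 3 may jump over regions where $F$ is large. The values of the iterates never increase, but the algorithm does not follow a descent path.

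### 3.3 Polynomial Convergence

The difficulty is that the best point found in a box may lie near its boundary, where the search says little about the neighbouring points. The proof shows that this happens fewer than $d$ times in the entire run.

**Theorem 1 (Convergence)** *Suppose that (1) satisfies the Haar condition, and let $x^0$ be feasible. The scaling algorithm returns a local minimum $x^*$ with $F(x^*)\le F(x^0)$. Its running time is $(m\kappa)^{O(d^2)}$ times a polynomial in the length of the input, including $x^0$.*

**Proof:** Iteration $t$ moves the iterate by at most $5n\kappa r_t$. All the iterations after $t$ therefore move it by at most

$$10n\kappa r_t/\Lambda=w_t/5\tag{4}$$

in total. A variable marked at iteration $t$ is $3w_t$-loose at $x^{t+1}$. By (4), it stays in the same piece and remains $2w_t$-loose.

Suppose that iteration $t$ is clean and that fewer than $d$ variables are marked. The unmarked variables move by at most $3r_t$. By Lemma 1(a), the marked ones move by at most $3n\kappa r_t$. Thus $X^t$ contains every feasible point within $w_t$ of $x^{t+1}$, and Lemma 2 gives

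$$F(y)\ge F(x^{t+1})\quad\text{for every $\rho_t$-regular $y$ with }\|y-x^{t+1}\|\le w_t.\tag{5}$$

We claim that at most $d-1$ variables are ever marked. Suppose that a $d$th is marked at iteration $t$. Iteration 0 has no walls, so it is clean. Hence there is a clean iteration $s$ with $t-d\le s<t$. The point $x^{t+1}$ is $w_t$-regular, and $w_t\ge r_{t+1}\ge\rho_s$. By (4), it lies within $w_s$ of $x^{s+1}$. It also differs from $x^t$, which is at distance at least $r_t$ from the walls. Therefore $F(x^{t+1})<F(x^t)\le F(x^{s+1})$, contradicting (5) for iteration $s$.

So step 6 is reached after polynomially many iterations, and (5) holds at that time. In each search, $R/\rho\le8n\kappa\Lambda^{d+1}$. This gives the running time.

It remains to check the output. Write $w=w_t$, and note that $w/(4n\kappa)>\rho_t$. Every point of $[x,v]$ has value at most $F(x)$.

*Case 1: $\|v-x\|\ge w/2$.* By Lemma 1(b), the returned point is $w/(4n\kappa)$-regular. All feasible points close enough to it are $\rho_t$-regular and within $w$ of $x$. By (5), their values are at least $F(x)$. The returned point is thus a local minimum.

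*Case 2: $\|v-x\|<w/2$.* Suppose that $v$ is not a local minimum. Then some cell contains feasible points of smaller value converging to $v$. For the affine function $\hat F$ of this cell, lower semicontinuity gives $\hat F(v)=F(v)$. Hence its closure contains a vertex $v'$ with $\hat F(v')<F(v)$, and $\|v'-v\|\ge\eta\ge w$. Consider the point of $[v,v']$ at distance $w/4$ from $v$. It is $\rho_t$-regular by Lemma 1(b), it is within $w$ of $x$, and its value is less than $F(v)\le F(x)$. This contradicts (5). $\square$

**Corollary 1** *A local minimum of (1) that is no worse than a given feasible point can be found in polynomial time in each of the following cases.*

*(a) $d=1$, with no further hypothesis.*

*(b) $d$ is fixed, the constraints are $Ax=b$, the entries of $A$ are integers of polynomially bounded magnitude, $n>d$, and every $d\times d$ minor of $A$ is non-zero.*

**Proof:** In (b), $\kappa\le d!\max|A_{ij}|^d$.

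In (a), contract to a point each maximal interval on which $g_i$ is constant, and give that point the minimum of $f_i$ over the interval. The new objective is lower semicontinuous. A local minimum of the contracted problem lifts to one of the original, with the same value, by choosing these minimizers.

Delete the variables that have become constant. If at most one remains, every feasible point of the contracted problem is isolated. Otherwise, rescale each piece so that its constraint slope is $\pm1$. The Haar condition then holds with $\kappa=1$. $\square$

Part (a) covers the piecewise linear discharge-allocation model of [3], for any number and types of units. Part (b) covers, for example, the moment constraints $\sum_i i^jx_i=b_j$, $0\le j<d$.

## 4 The Ill-Conditioned Case

We now construct programs with a fixed number of linear constraints that imitate a local search on an exponentially large planar grid.

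Suppose that the constraints are linear and the $f_i$ are continuous and concave. Call a feasible point *critical* if, for some choice of a one-sided slope of each $f_i$ at $x_i$, it minimizes the resulting linear function over the feasible set. Every local minimum is critical.

Let $s\ge2$, $W=2^{s+1}-1$ and $Z=\{0,\dots,W\}^2$. A *landscape* is a Boolean circuit that computes, for $z\in Z$, an integer $c(z)$ and a point $\nu(z)\in Z$. Either $\nu(z)=z$, in which case $z$ is a *sink*, or $\nu(z)$ is a horizontal or vertical neighbour of $z$ with $c(\nu(z))<c(z)$.

Let $c_{\max}\ge|c|$, put $M=16(c_{\max}+1)$ and $w(z)=(z+\nu(z))/2$, and define

$$\varphi_z(y)=c(z)+\max\Bigl\{\tfrac14\|y-w(z)\|,\ M\bigl(\|y-z\|-\tfrac58\bigr)\Bigr\},\qquad \varphi(y)=\min_{z\in Z}\varphi_z(y).$$

Comparison with a nearest grid point shows that, for $y\in[0,W]^2$,

$$\varphi_z(y)=\varphi(y)\quad\Longrightarrow\quad\|y-z\|<3/4.\tag{6}$$

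**Proposition 1 (Simulation)** *From a landscape one can construct, in polynomial time, a program (1) with at most 84 linear constraints and continuous concave $f_i$, an affine map $x\mapsto y\in\mathbb R^2$, and numbers $F_0$ and $\sigma>0$, such that:*

*(a) at every critical point, $y$ is a sink;*

*(b) at every feasible point, $y\in[0,W]^2$ and $F\ge F_0+\sigma(\varphi(y)-1/4)$;*

*(c) for each $z\in Z$, one can compute a feasible point with $y=w(z)$ and $F\le F_0+\sigma(c(z)+1/4)$.*

The proof occupies the rest of this section.

### 4.1 Registers

A *register* has $N$ levels. Level $k$ has two variables $x_k^+,x_k^-\in[0,1]$; at some levels $x_k^-$ may be omitted and treated as zero. Write $X_k=x_k^++x_k^-$. A level is *complete* if its variables are $(1,0)$ or $(0,1)$.

We call $x$ a *partial path* if there is $k\le N+1$ such that the levels before $k$ are complete, $X_k<1$ (when $k\le N$), and the later levels are zero. This $k$ is the *current* level. We shall make every stationary point a partial path.

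Let $0<\delta\le1/8$, $\varepsilon=\delta/20$ and $0<\omega\le\varepsilon^{3N}$. Put

$$p_k=\sum_{k<j\le N}\varepsilon^j,\qquad q_k=\sum_{k<j\le N}\varepsilon^{2j},\qquad \alpha_k=2p_{k-1},\qquad \beta_k=\varepsilon^k\alpha_k-\varepsilon^{2k}.$$

For $k\le N$ we have $\alpha_k<3\varepsilon^k$ and $\varepsilon^{2k}\le\beta_k<2\varepsilon^{2k}$. Define three continuous piecewise linear functions.

- $T(t)=-|t-1+\delta|$.
- $Q$ is convex, with breakpoints $\hat q_k=q_k+\delta\varepsilon^{2k}$, $1\le k\le N$. Its slope is $\alpha_k$ just to the right of $\hat q_k$ and $\alpha_{k+1}$ just to the left.
- $P$ has slope $-\beta_k$ on $(p_k,p_{k-1})$ and slope $-2\varepsilon^{2k}$ on $(-\varepsilon^{k-1}/4,-\varepsilon^k/4)$, for $1\le k\le N$. Its slope on $(-\varepsilon^N/4,0)$ is $-\beta_N$, and its two extreme slopes extend to infinity.

With one more variable $o\in[-1,1]$, the cost of the register is

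$$H(x,o)=\sum_k\varepsilon^{3k}\bigl(T(x_k^+)+T(x_k^-)\bigr)+P(p-\omega o)+Q(q+\omega o),$$

where

$$p=\sum_k\varepsilon^k(1-X_k),\qquad q=\sum_k\varepsilon^{2k}(1-X_k).$$

The slopes are chosen so that

$$\varepsilon^{-k}\alpha_k-\varepsilon^{-2k}\beta_k=1,\qquad \varepsilon^{-k}\alpha_{k+1}-\varepsilon^{-2k}\beta_k=-1.\tag{7}$$

By (7), $H(\cdot,0)$ is constant on the partial paths whose current level has at most one positive variable. We call these *pure*. Since $T$ is concave and $P$ and $Q$ are 1-Lipschitz,

$$H(x,o)\ge H(0,0)-2\omega\ \text{ on partial paths},\qquad H(x,o)\le H(0,0)+2\omega\ \text{ on pure ones}.\tag{8}$$

The pure paths form a binary tree. On it, the kinks of $P$ and $Q$ cancel those of $T$ and of the bounds. Such cancellations would create unwanted critical points. The variable $o$ prevents this by shifting the kinks slightly in the direction of travel.

Suppose that the rest of the objective contributes a partial derivative $e$, called the *force*, to each variable of $x$. Choose slopes $-\beta$ of $P$, $\alpha$ of $Q$, and $\tau$ of $T$ for each variable. At a kink, any value between the one-sided slopes is allowed. Put $\mu_k=\varepsilon^{-k}\alpha-\varepsilon^{-2k}\beta$. We call $x$ *stationary* if the slopes can be chosen so that, for each variable of each level $k$,

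$$\varepsilon^{3k}(\tau-\mu_k)+e\quad\text{is }\le0\text{ if the variable is positive, and }\ge0\text{ if it is less than }1.\tag{9}$$

**Lemma 3 (Register)** *Let $x$ be stationary under forces of absolute value at most $\varepsilon^{3N}/4$. Then $x$ is a partial path. Moreover:*

*(a) a variable with value in $(0,1-\delta)$ has force $e\le0$;*

*(b) if $o=1$, a variable of the current level $k$ whose value is $X_k$ has force $e\ge0$;*

*(c) if $o=-1$ and $x\ne0$, some variable has force $e\le0$.*

**Proof:** Suppose that some level is not complete, and let $k$ be the first. Then

$$|p-\varepsilon^k(1-X_k)|\le p_k,\qquad |q-\varepsilon^{2k}(1-X_k)|\le q_k.$$

In particular $q\le q_{k-1}$, so $\alpha\le\alpha_k$.

*Case 1: $X_k<1-\delta/2$.* Here $p-\omega o>p_k$. Hence $\beta\ge\beta_k$, and $\mu_k\le1$ by (7).

*Case 2: $X_k\ge1-\delta/2$.* Here $q+\omega o<\hat q_k$. Hence $\alpha\le\alpha_{k+1}$ and $\mu_k<3\varepsilon$. By (9), each variable of level $k$ is zero or at least $1-\delta$.

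If both were positive, we would have $p-\omega o<-\varepsilon^k/4$. Then $\beta\ge2\varepsilon^{2k}$ and $\mu_k<-5/4$, contradicting (9). So one variable is zero and the other lies in $[1-\delta/2,1)$. Now (9) gives $\mu_k\le-3/4$, whence $\beta\ge\frac34\varepsilon^{2k}$.

In both cases $X_k<1$, and for $j>k$,

$$\mu_j\le3\varepsilon^{k-j}-\tfrac34\varepsilon^{2(k-j)}<-5/4.$$

By (9), level $j$ is zero. Thus $x$ is a partial path.

In (a) we are in Case 1, so $\mu_k\le1=\tau$, and (9) gives $e\le0$.

In (b), $-\varepsilon^N/4<p-\omega<p_{k-1}$, so $\beta\le\beta_k$. Also $\alpha\ge\alpha_{k+1}$, and $\alpha=\alpha_k$ when $X_k\le1-\delta$. By (7), $\mu_k\ge\tau$ for the variable in question, and (9) gives $e\ge0$.

In (c), let $k$ now be the last non-zero level. Then $p+\omega>p_k$, so $\beta\ge\beta_k$. Also $\alpha\le\alpha_k$, and $\alpha\le\alpha_{k+1}$ when $X_k\ge1-\delta$. By (7), $\mu_k\le\tau$ for a positive variable of this level, and (9) gives $e\le0$. $\square$

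### 4.2 Guiding a Register

Fix a *colour* $\chi\in\{0,1\}^2$. We construct a convex function $V$ that drives a register to the record of the circuit's computation at a grid point $z\equiv\chi\pmod 2$ near $y$.

**The record.** Bits take the values $\pm1$. The point $z$ is described by $2s$ address bits:

$$z_i=\chi_i+2^s-1+\sum_{l=0}^{s-1}2^l\zeta_{i,l}.$$

We may assume that the circuit consists of AND gates with possibly negated inputs. A gate with inputs $a,a'$ is described by the two bits that solve

$$a+a'-1=2\zeta_{\rm carry}+\zeta_{\rm sum},$$

and its output is the carry. List the address bits, most significant first, and then the carry and sum of each gate in topological order. Call this list $\zeta_1,\dots,\zeta_J$. The quantities $z$, $c(z)$ and $w(z)$ are affine functions of it.

Take $N=4J$. The odd levels are *data levels*. Put

$$\xi_j=x^+_{4j-3}-x^-_{4j-3},\qquad \xi'_j=x^+_{4j-1}-x^-_{4j-1}.$$

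These are intended to hold the bit $\zeta_j$ and a copy of it. The even levels are *clock levels* and have only the variable $x_k^+$. Let $x^*(z)$ be the state with all levels complete and $\xi=\xi'=\zeta$. At each level, the variable equal to 1 in $x^*(z)$ is *right*, and the other is *wrong*.

Define four affine functions:

$$E_i=y_i-z_i(\xi)\quad(i=1,2),$$

$$E_3=\sum_{g=1}^{J'}16^{J'-g}\bigl(a_g+a_g'-1-2\xi_{{\rm carry}(g)}-\xi_{{\rm sum}(g)}\bigr),\qquad E_4=\sum_{j=1}^J16^{J-j}(\xi_j-\xi_j').$$

Here $J'$ is the number of gates, and their inputs $a_g,a_g'$ are written in terms of $\xi$. For $r\le3$, let $\hat E_r$ be $E_r$ with $\xi'$ in place of $\xi$. Let $r(j)\le3$ be the index of the equation that determines bit $j$.

If $\|y-z\|\le3/4$, the following hold.

**(F1)** At $x^*(z)$, every $|E_r|\le3/4$.

**(F2)** Suppose that the data levels before $k$ hold their intended values and data level $k$ holds the opposite value. Then for some $r$ we have $|E_r|\ge5/4$, whatever values in $[-1,1]$ the later data levels hold.

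**(F3)** If $\xi'_i=\zeta_i$ for $i<j$ and $\xi_i'=0$ for $i\ge j$, then $\zeta_j\hat E_{r(j)}\ge1/4$.

For an address bit of weight $2^l$, the bound in (F2) is $2\cdot2^l-2(2^l-1)-3/4$, and that in (F3) is $2^l-(2^l-1)-3/4$. In $E_3$ and $E_4$, the earlier brackets vanish. The current bracket has absolute value at least 2 in (F2), and at least 1, with the required sign, in (F3). The later brackets contribute at most $6/15$ of the current weight.

**Detecting a wrong bit.** Let $c_{rk}$ be the coefficient of $x_k^+$ in $E_r$, and put $h=1/(16(N+1))$. Define

$$K_r^\pm=\pm E_r-\sum_k|c_{rk}|(1-X_k)-\tfrac78+h\Bigl(o+\sum_kX_k\Bigr),\qquad K=\max\bigl(0,\max_{r,\pm}K_r^\pm\bigr).$$

Each $K_r^\pm$ has coefficient at least $h$ on $o$ and on every variable of $x$.

**Selecting the right bit.** Let $\Theta$ be the sum of the clock variables, and let $D=\sum_j(\xi_j-\xi_j')$. Put

$$R_{2j-2}=\hat E_{r(j)}-D/8,\qquad R_{2j-1}=D\qquad(1\le j\le J),\qquad R_{2J}=0.$$

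With $M'$ larger than every $|R_i|$ on the domain, define

$$S=\max_{0\le i\le2J}\Bigl\{M'(2i\Theta-i^2-4J^2)+|R_i|\Bigr\}.$$

When $\Theta=i$ is an integer, only the $i$th term attains the maximum.

Suppose that $\|y-z\|\le3/4$, and that $x$ is a partial path whose complete levels are right and whose current level $2i+1$ is a data level. Then $\Theta=i$. By (F3), $|R_i|$ is locally $\zeta_j(\hat E_{r(j)}-\xi_j/8)$ if the level holds $\xi_j$. It is locally $1-\zeta_j\xi_j'$ if the level holds $\xi_j'$. Hence

$$\frac{\partial S}{\partial(\text{right variable})}\le-\frac18,\qquad \frac{\partial S}{\partial(\text{wrong variable})}\ge\frac18.\tag{10}$$

**The guide.** Let $U(x,y)$ be the formula for $\varphi_z(y)$, with $z$, $c(z)$ and $w(z)$ replaced by their affine expressions in $\xi$. Let $C\ge1$ bound $|U|$ on the domain, and also the absolute values of the coefficients of $x$ in the affine pieces of $U$, $S$ and $K$. Set $\delta=1/(8C)$ and

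$$V(x,o,y)=U+16C\,S+19C^2(2J+1-\Theta-o)+\frac{40C^2}{h}K.$$

This function is convex and piecewise linear. Let $C'\ge1$ exceed both $|V|$ and the Lipschitz constant of $V$ on the domain. Finally, put

$$\gamma=\frac1{100C'},\qquad\sigma=\frac{\varepsilon^{3N}}{8C'},\qquad\omega=\frac{\sigma\gamma}8.$$

The same constants can be used for all four colours. They all have polynomial length.

**Lemma 4 (Guidance)** *Fix $y\in[0,W]^2$ and $\gamma/2\le\pi\le2$. Suppose that $(x,o)$ satisfies the first-order conditions for $H+\sigma\pi V$, with a subgradient of $V$ and with slopes as in (9). Then $x$ is a partial path, and:*

*(a) if $V\le C$, then $V\ge\varphi_z(y)$ for some $z$ of colour $\chi$;*

*(b) if some $z$ of colour $\chi$ has $\|y-z\|\le3/4$, then $x=x^*(z)$, $o=1$, and $V(x,o,\cdot)=\varphi_z$ near $y$.*

**Proof:** The forces are at most $2\sigma C'=\varepsilon^{3N}/4$, so Lemma 3 applies.

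(a) Put $\Delta=2J-\Theta\ge0$. The last term of $S$ gives $S\ge-C\Delta$. Hence

$$V\ge U+3C^2\Delta+(40C^2/h)K.$$

If $V\le C$, then $\Delta<1$ and $K<1/8$. The first inequality shows that all the data levels are complete. The second then gives $|E_3|<1$. The brackets of $E_3$ are integers of absolute value at most 6, so they all vanish. Thus $\xi$ is the record of some $z$, and $V\ge U=\varphi_z(y)$.

(b) By (F1) and monotonicity,

$$x\le x^*(z)\quad\Longrightarrow\quad K_r^\pm\le\tfrac34-\tfrac78+\tfrac1{16}<0\quad\text{for all }r\text{ and both signs}.\tag{11}$$

Suppose instead that the levels before some data level are complete and right, and that its wrong variable is at least $1-\delta$. By (F2) and monotonicity,

$$K\ge\tfrac54-\tfrac78-C\delta>0.\tag{12}$$

The slope of $H$ in $o$ has absolute value at most $2\omega<\sigma\pi$. So $o$ is at the appropriate bound whenever the slope of $V$ in $o$ has absolute value at least 1.

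If $K>0$, every subgradient of $V$ has all its components in $x$ and $o$ at least 1. Then $o=-1$, and Lemma 3(c) gives $x=0$. This contradicts (11). Hence $K=0$.

By (12), the complete levels are right, and the wrong variable of the current level is less than $1-\delta$. By (10), its force is positive. Lemma 3(a) shows that it is zero.

Thus $x\le x^*(z)$, and $K$ vanishes nearby by (11). The slope of $V$ in $o$ is $-19C^2$, so $o=1$. If there were a current level $k\le N$, its right variable would have negative force. This follows from (10) at a data level, and from $19C^2>16C^2$ at a clock level. Lemma 3(b) rules this out, so $x=x^*(z)$. There $S=K=0$ for all points near $y$, and $V=U$. $\square$

### 4.3 The Complete Program

Use one register for each colour, all sharing $y\in[0,W]^2$. Introduce variables $t_\chi\in[-C',C']$ with $t_\chi\ge V_\chi$. We minimize the smallest of the four by means of three gates.

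A *gate* with parameter $\gamma'$ has inputs $t_1,t_2$, an output $t_0$, and variables $v_1,v_2\in[0,6C']$. Its constraints are $t_j\le t_0+v_j$ for $j=1,2$, and its cost is

$$2\min(v_1+\gamma't_1,\ v_2+\gamma't_2)+\gamma'(v_1+v_2+t_1+t_2).\tag{13}$$

Two inner gates, with $\gamma'=\gamma/2$ and outputs in $[-2C',2C']$, take the $t_\chi$ as inputs. An outer gate, with $\gamma'=\gamma$ and output in $[-3C',3C']$, takes their outputs as inputs. The objective is

$$F=\sum_\chi H_\chi+\sigma\bigl(\text{outer output}+\text{the three gate costs}\bigr).$$

**Proof of Proposition 1:** We first put the program in the form (1). Write $P$ as the sum of a concave function and a convex function, separating its two kinds of kinks. Replace the convex part, and $Q$, by epigraph variables. Apart from the terms $T$, there remain seven non-linear terms: four concave parts of $P$ and three minima. Up to a linear term, each is a concave function of one linear form, which we keep as a variable with redundant bounds.

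Outside the terms $T$, the vector $x$ of a register enters only through 19 linear forms:

- $p$, $q$, $\Theta$ and $\sum_kX_k$;
- the parts depending on $x$ of the four $E_r$ and the three $\hat E_r$, and $D$;
- the four sums $\sum_k|c_{rk}|X_k$;
- $c(\xi)$ and the two coordinates of $w(\xi)$.

There are only a fixed number of other variables. After adding redundant bounds, the constraints say that these forms and variables lie in a polytope of fixed dimension with polynomially many facets. List its vertices, and replace the polytope by weights of a convex combination. We need $4\cdot19$ equations for the forms, seven for the kept variables, and one for the sum of the weights. This makes 84. The remaining costs, and $y$, are linear in the weights.

At a critical point, freeze the chosen slopes of the concave terms. The point then solves a linear program, so Lagrange multipliers exist.

Consider a gate, and measure costs and multipliers in units of $\sigma$. Let $\pi$ be the coefficient of $t_0$ in the Lagrangian that comes from the objective and from any later gate, and suppose that $\gamma'<\pi\le2$. Let $\lambda_j\ge0$ be the multipliers of the gate's two constraints. Put $\iota_j=1$ for the argument of the minimum whose slope was frozen, and $\iota_j=0$ for the other. Call the former input *selected*.

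The coefficient of $v_j$ in (13) is $2\iota_j+\gamma'>0$. Hence $v_j=\max(0,t_j-t_0)$ and $\lambda_j\le2\iota_j+\gamma'$, with equality if $v_j>0$. It follows that $v_j+\gamma't_j$ is a strictly increasing function of $t_j$, the same for both $j$. So the selected input equals $\min(t_1,t_2)$.

If $t_0$ were below this minimum, we would have $\lambda_1+\lambda_2>2\ge\pi$. If it were above, we would have $\lambda_1+\lambda_2\le\gamma'<\pi$. Both contradict optimality in $t_0$. Therefore $t_0=\min(t_1,t_2)$ and $\lambda_1+\lambda_2=\pi$.

The gate passes the coefficient $\lambda_j+\gamma'+2\gamma'\iota_j$ to input $j$. Both coefficients are at least $\gamma'$, their sum is $\pi+4\gamma'$, and that of the unselected input is at most $2\gamma'$.

Apply this to the outer gate, with $\pi=1$, and then to the inner gates. Each $t_\chi$ receives a coefficient $\pi_\chi\in[\gamma/2,2]$, so $t_\chi=V_\chi$. One colour $\chi^*$ is selected by both gates on its route. It minimizes $V_\chi$, and

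$$\pi_{\chi^*}\ge1,\qquad\sum_{\chi\ne\chi^*}\pi_\chi\le5\gamma.\tag{14}$$

Lemma 4 now applies to every register. By (6) and Lemma 4(b), some $V_\chi$ equals $\varphi(y)$, which is at most $C$. By Lemma 4(a), no $V_\chi$ is smaller. Hence $V_{\chi^*}=\varphi(y)=\varphi_z(y)$ for some $z$ of colour $\chi^*$. By (6) and Lemma 4(b) again, $V_{\chi^*}$ agrees with $\varphi_z$ near $y$. So far we have not used optimality with respect to $y$.

(a) Suppose that $y\ne w(z)$. In the direction $w(z)-y$, every subgradient of $\varphi_z$ has slope at most $-\frac14\|w(z)-y\|$. By (14), the other registers contribute at most $5\gamma C'\|w(z)-y\|$, and $5\gamma C'<1/4$. This contradicts optimality in $y$. Thus $y=w(z)$.

If $z$ were not a sink, we would have $\varphi_{\nu(z)}(y)\le c(\nu(z))+1/4<c(z)=\varphi(y)$, which is impossible. So $z$ is a sink and $y=z$.

(b) Put $F_0=\sum_\chi H_\chi(0,0)$. Fix $y$ and minimize $F$ over the other variables. The analysis above applies to the minimizer. The outer output is $\varphi(y)$, and the gate costs total at most $12\gamma C'$ in absolute value. By (8),

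$$F\ge F_0+\sigma\varphi(y)-8\omega-12\sigma\gamma C'\ge F_0+\sigma(\varphi(y)-1/4).$$

(c) Take $y=w(z)$. Put the register of the colour of $z$ at $(x^*(z),1)$ and the other three at zero. Make the epigraph variables tight, and give the gates their values as above. The outer output is at most $\varphi_z(w(z))=c(z)$, and (8) gives the bound. $\square$

## 5 Degeneracy

The programs just constructed may be degenerate. As Conn and Mongeau point out [3, Section 6], perturbing a degenerate non-convex problem can create false local minima. Proposition 1 was stated for critical points for this reason: they are stable under perturbation.

**Lemma 5 (Perturbation)** *Consider a feasible program (1) with linear constraints and continuous concave objective, and let $\theta>0$ be rational. In polynomial time one can delete redundant constraints and perturb $A$ and $b$ so that:*

*(a) the new program is non-degenerate and satisfies the Haar condition, provided that $n>d$;*

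*(b) every feasible point of either program is within $\theta$ of a feasible point of the other;*

*(c) from a local minimum of the new program one can compute, in polynomial time, a critical point of the old one within distance $\theta$.*

**Proof:** Assume that $A$ has full row rank $d$. Let $x^\circ$ be the centre of $[l,u]$, and let $\mathcal V=(j^{\,i})$ be the $d\times n$ Vandermonde matrix. Put

$$b'=(1-\eta)b+\eta Ax^\circ+(\eta^2,\dots,\eta^{d+1})^T,\qquad A'=A+\eta^{d+3}\mathcal V.$$

Here $\eta>0$ is sufficiently small and of polynomial length. Below, $\Gamma$ denotes quantities bounded by $2^{\operatorname{poly}(L)}$, independently of $\eta$.

Each $d\times d$ minor of $A'$ is a non-zero polynomial in $\eta$ with coefficients of polynomial length. So it does not vanish.

Consider the vectors $Ax$ for which the columns of $A$ belonging to variables off their breakpoints do not span. They lie in finitely many hyperplanes with coefficients of polynomial length. The residual of $b'$ in each such hyperplane is a non-zero polynomial in $\eta$ of degree at most $d+1$. Hence $b'$ is at distance at least $\eta^{d+1}/\Gamma$ from all of them. If $A'x=b'$, then $\|Ax-b'\|\le\Gamma\eta^{d+3}$. Therefore $x$ has $d$ variables off their breakpoints whose columns are independent in $A$. This proves (a).

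If $x$ is feasible for the old program, then $(1-\eta)x+\eta x^\circ$ is at distance at least $\eta/\Gamma$ from the bounds. Its residual in the new constraints is at most $\Gamma\eta^2$, and can be corrected within the bounds. The converse in (b) follows from Hoffman's bound [8].

For (c), let $\tilde x$ be a local minimum of the new program. Choose a closed piece containing each $\tilde x_i$, and let $\tilde\lambda$ be multipliers for the resulting slopes. The $d$ independent columns found above give $\|\tilde\lambda\|\le\Gamma$.

Form two linear systems with the original data. The first requires that $Ax=b$, that each $x_i$ lie in its chosen piece, and that $x_i=\tilde x_i$ whenever $\tilde x_i$ is at a bound. The second requires that the reduced costs for $A$ and $\lambda$ be non-negative where $\tilde x_i=l_i$, non-positive where $\tilde x_i=u_i$, and zero elsewhere.

The points $\tilde x$ and $\tilde\lambda$ violate these systems by at most $\Gamma\eta$. An infeasible system of this length is everywhere violated by at least $1/\Gamma$ [16], so both are feasible. By Hoffman's bound, the first has a solution within $\Gamma\eta$ of $\tilde x$. Linear programming finds one, and it is critical. $\square$

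## 6 Lower Bounds

**Theorem 2 (Completeness)** *Finding a local minimum of a feasible program (1) with at most 84 linear constraints is PLS-complete. It is PLS-hard even when no starting point is prescribed, the $f_i$ are continuous and concave, the instance is non-degenerate, and the Haar condition holds.*

**Proof:** For membership, use as solutions the feasible points whose variables off breakpoints have independent columns. They have polynomial length. Any feasible point can be moved to one of them, in polynomial time, without increasing $F$.

The directional derivative of $F$, which may be $+\infty$, is additive on each orthant of directions. Every vector in the null space of $A$ is a sign-compatible sum of circuits, each with at most $d+1$ non-zero entries. So a point is a local minimum if and only if none of the $O(n^{d+1})$ circuit directions gives descent. If one does, follow it to the first breakpoint and move to a solution as above. This defines a polynomial-time improvement rule.

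For hardness, take an instance of ITER on $\{0,\dots,W\}$. Call $v$ *active* if $\operatorname{succ}(v)>v$. Let $\Omega$ consist of the points $z\in Z$ with $z_2\le z_1$ such that either $z_1$ is active, or $z_2$ is active and $z_1\le\operatorname{succ}(z_2)$. Put $c(z)=-(z_1+z_2)$ on $\Omega$ and $c(z)=z_1+z_2$ elsewhere. Let $\nu(z)$ be a neighbour of smaller cost, if there is one. This is a simple form of the grid embeddings used in [4, 11].

The origin belongs to $\Omega$, and every point outside $\Omega$ has a neighbour of smaller cost. Let $z\in\Omega$. If $z_1$ is active, we can move within $\Omega$ upwards when $z_2<z_1$, and to the right when $z_2=z_1$. If $z_1$ is not active, we can move to the right unless $z_1=\operatorname{succ}(z_2)$. Hence at every sink, $z_2$ solves the instance of ITER.

Apply Proposition 1 and then Lemma 5. A local minimum of the resulting program yields a critical point of the unperturbed one, and therefore a sink. $\square$

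In these instances $\log\kappa$ is polynomial in $L$. So Theorem 1 cannot be improved to a bound polynomial in $L$ and $\log\kappa$ for every fixed $d$, unless all of PLS can be solved in polynomial time.

**Theorem 3 (Long Descent Paths)** *For every $s\ge2$ there is an instance of length polynomial in $s$, with the properties in Theorem 2, and a feasible point $x^0$ for which the following holds. Every feasible polygonal path from $x^0$ to a local minimum, along which $F\le F(x^0)$, has at least $2^{s-1}$ segments.*

**Proof:** Consider the grid path that starts at the origin and traverses the rows $z_2=0,4,\dots,W-3$ in full, joining them alternately at their right and left ends. On this path, let $c$ be minus the number of steps from the origin, and let $\nu$ give the next point. Off the path, let $c(z)=1+z_1+z_2$, and let $\nu(z)$ be a neighbour with smaller coordinate sum. The only sink is the far end of the path.

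Apply Proposition 1 and Lemma 5, with $\theta$ sufficiently small. Let $x^0$ be a feasible point close to the one that Proposition 1(c) gives for the origin. Every feasible point with $F\le F(x^0)$ is then close to a point of the unperturbed program with $\varphi(y)<1$. By (6), its image $y$ lies in the set $\mathcal N$ of points at distance less than 1 from a grid point of the path. The image of $x^0$ is close to $(1/2,0)$, and the image of any local minimum is close to the sink.

The line $y_1=W/2$ meets $\mathcal N$ in $2^{s-1}$ disjoint open intervals, one for each row. Each interval separates the start from the sink within $\mathcal N$. A segment contained in $\mathcal N$ meets at most one of them. Since $x\mapsto y$ is affine, the result follows. $\square$

Theorem 3 does not depend on how the search directions are chosen. It applies to every method that stays feasible and ends its line searches before the objective starts to rise. In particular, it applies to feasible runs of the algorithm of [3], on instances satisfying the non-degeneracy hypothesis of its finite convergence theorem.

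## 7 Conclusions

For separable programs with a fixed number of constraints satisfying the Haar condition, discontinuities, non-convexity and degenerate vertices are no obstacle to finding a local minimum. The time needed is polynomial in the input length and the determinant ratio of the constraints. When this ratio may be exponential, a fixed number of linear constraints is enough to express every problem in PLS.

Two gaps remain. First, with no bound on $\kappa$, the problem is polynomial for one constraint and PLS-complete for 84 linear constraints. We made no attempt to minimize this number, and we do not know the complexity for two constraints. Second, we do not know whether Corollary 1(b) holds without the Haar condition. Parallel columns allow long moves through points that are not regular, and Lemma 1 then fails.

We have not implemented the scaling algorithm, and its exponent is large. Its search step suggests a modification of active-set methods that may be worth testing: while $d$ variables are well inside their pieces, choose the values of all the others together by dynamic programming.
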